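# The Mask Alone Sets the Phase Transition: Multimodal Recovery under Sequential Missing-at-Random Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase transitions for PCA and Partial Least Squares (PLS) with missing data are usually derived for masks that are independent of the data. In practice, what is measured next often depends on what has already been seen. We study a Gaussian multi-view model with one uniformly random direction per view, known couplings and proportional dimensions. Entries are revealed one at a time, and each choice may depend arbitrarily on all earlier values, across samples and views. We prove that, for every such mechanism, the information-theoretic recovery threshold is determined by the realized mask. It is the point where the top eigenvalue $\Lambda$ of a weighted matrix of co-observation counts equals one. If $\Lambda\le1-\varepsilon$, every estimator has vanishing overlap with the planted directions. If $\Lambda\ge1+\varepsilon$, the Bayes estimator, which needs no knowledge of the mechanism, has expected overlap bounded away from zero.

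## 1. Introduction

Multimodal data are often collected in stages. A cheap assay decides who receives an expensive one, participants leave after seeing their results, and interim analyses change which features are recorded. The mask is then a function of the data.

Gjølbye et al. (2026) study spectral PLS under missing-completely-at-random (MCAR) masking and name other mechanisms as a direction for further work. From simulations, they suggest that the phase boundary is governed mainly by the retention rate and little by the mechanism. We ask the underlying question: *when the mask reacts to the data, what decides whether shared structure can be recovered?*

Ignorability (Rubin, 1976) does not answer this. Under missing-at-random (MAR) masking the likelihood keeps its form, but its distribution depends on the mechanism (Kenward & Molenberghs, 1998). Given the mask, the observed entries can be biased and dependent. A mechanism may even compute the current posterior and measure wherever a signal seems to be emerging.

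We show that, for sequential MAR mechanisms, all of this affects the threshold only through how often each pair of features is observed together.

The contributions are as follows.

- **An exact threshold for each mechanism.** In the Gaussian model of Section 3.1, weak recovery switches on at $\Lambda(S)=1$, uniformly over sequential MAR mechanisms (Theorem 3.3). The mask $S$ needs no limiting structure, and $\Lambda(S)$ need not concentrate.
- **A method for data-dependent masks.** A simulation lemma upgrades statements that hold for all mechanisms to overwhelming probability. A bootstrap argument then shows that adaptivity cannot close a spectral gap early.
- **Explicit boundaries for PLS.** Retention rates do not determine the threshold, and no sequential rule for choosing which samples receive a second modality lowers it relative to random selection (Section 4).

The results are information-theoretic, and we make no claim about running time. Our PLS design has independent standard Gaussian rows, whereas that of Gjølbye et al. is exactly whitened.

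## 2. Related Work

**Complete data.** The single-view transition is due to Baik et al. (2005), with detection limits in Onatski et al. (2013). Du et al. (2026) prove optimal thresholds for CCA and for correlated spiked models. The regression model below is a spiked model with a linear generative prior (Aubin et al., 2019).

**Masks independent of the data.** Ipsen & Hansen (2019) and Gjølbye et al. (2026) analyze particular estimators under MCAR masking. Eigenvalue criteria of the type $\Lambda=1$ are known for fixed noise profiles (Behne & Reeves, 2022; Guionnet et al., 2022; De & Kunisky, 2025). The form of our criterion comes from that literature. Its proofs require the profile to be independent of the noise and the signal.

**Data-dependent observation.** Our mechanisms extend the randomized monotone missingness of Robins & Gill (1997) from one sample to the whole table. Lower bounds for adaptive spectral estimation in other query models determine orders of magnitude (Simchowitz et al., 2018; Kacham & Woodruff, 2023; Saad-Falcon et al., 2025).

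**Tools.** The matrix $H_t$ below is a Bethe Hessian (Saade et al., 2014), closely related to the linearized TAP matrices of Du et al. (2026). The simulation lemma uses the sequential couplings of Marton (1996) and Talagrand (1996). The bound above threshold is a masked analogue of condensation in the spherical spin glass (Kosterlitz et al., 1976).

## 3. Analysis of Recovery under Sequential Masking

### 3.1. Problem Setup

There are $N$ samples and $k$ views. View $a$ has $D_a$ features, $D=\sum_aD_a$, and $N/D_a\to\alpha_a\in(0,\infty)$. Let $u_a\in\mathbb R^{D_a}$ be independent uniform unit vectors, and let $U\in\mathbb R^{D\times k}$ be block diagonal with blocks $u_a$. Given $U$, the complete table $X$ has independent rows

$$x_i\sim\mathcal N(0,\;I+UKU^\top).\tag{1}$$

Here $K$ is any fixed, known, symmetric matrix with $I+K\succ0$. This covers PCA and CCA. It also covers the PLS model $y=\theta(x^\top u_0)v_0+z$ with standard Gaussian $x,z$, for which $K=\left(\begin{smallmatrix}0&\theta\\\theta&\theta^2\end{smallmatrix}\right)$.

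A **sequential MAR mechanism** reveals entries one at a time. The next position, and the decision to stop, are arbitrary measurable functions of the values revealed so far and of an independent seed. Let $S\in\{0,1\}^{N\times D}$ be the final mask. For feature $j$ in view $a$ and feature $l$ in view $b$, set

$$\mathcal I_{jl}=\frac{K_{ab}^2}{D_aD_b}\sum_iS_{ij}S_{il},\qquad\Lambda(S)=\lambda_{\max}(\mathcal I).\tag{2}$$

A unit vector $\hat u=(\hat u_1,\dots,\hat u_k)$ has squared overlap $\sum_a(\hat u_a^\top u_a)^2$. The best achievable conditional mean of this overlap is

$$R_\star^2=\lambda_{\max}\big(\mathbb E[UU^\top\mid S,\,S\odot X]\big).\tag{3}$$

The top eigenvector attains it. By (4) below, this estimator does not depend on the mechanism.

### 3.2. Reduction between Mechanisms

**Auxiliary models.** The proof needs a slightly larger class. Fix $\kappa\in(0,1/4)$ and $\Gamma$ with $K\succeq-(1-4\kappa)I$, $\|K\|\le\Gamma-1$, $N\le\Gamma D$ and $D\le\Gamma^2D_a$. An *admissible model* consists of vectors $e_j\in\mathbb R^k$ and symmetric matrices $K_i$ with

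$$\|e_j\|\le\Gamma,\qquad\tfrac1D\textstyle\sum_je_je_j^\top\preceq I,\qquad-(1-3\kappa)I\preceq K_i\preceq\Gamma I.$$

For $w\in\mathbb R^D$, let $U_w$ have rows $w_je_j^\top/\sqrt D$. Put $\mathcal W=\{w:U_w^\top U_w\preceq(1+\kappa)I,\ \|w\|^2\le2D\}$. For $w\in\mathcal W$, the law $\mathbb P_w$ has independent rows $\mathcal N(0,I+U_wK_iU_w^\top)$. The law $\mathbb Q$ has i.i.d. standard Gaussian entries.

The planted law $\mathbb P$ draws $w\sim\gamma=\mathcal N(0,I_D)$ and then $X\sim\mathbb P_{\bar w}$. In auxiliary models, $\bar w=w\mathbf 1_{\mathcal W}(w)$. In model (1), $K_i=K$, $e_j$ is $\sqrt{D/D_a}$ times the $a$-th basis vector, and $\bar w$ rescales block $a$ of $w$ to norm $\sqrt{D_a}$.

**Conventions.** We condition on the seed. We let the mechanism continue past its stopping time $\tau$ until the table is exhausted. After $t$ steps, the mask is $S_t$, the zero-filled table is $X_t$, and the history generates $\mathcal F_t$. We often drop the index $t$.

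"W.h.p." means with probability $1-o(1)$. All such terms are uniform over mechanisms and admissible models. Constants $c,C$ depend only on $k,\kappa,\Gamma,\varepsilon$ unless stated otherwise. For $k\times k$ matrices, $|\cdot|$ is the Frobenius norm. Products and powers of vectors are entrywise.

**The likelihood.** Let $B_i\in\mathbb R^{k\times D}$ have columns $S_{ij}x_{ij}e_j/\sqrt D$, and stack these blocks into $B^{(t)}$. Define

$$n_i[p]=\tfrac1D\sum_jS_{ij}p_je_je_j^\top,\qquad\rho_i=n_i[\mathbf 1],\qquad\mathcal I_{jl}=\tfrac1{D^2}\sum_iS_{ij}S_{il}(e_j^\top K_ie_l)^2.$$

Then $y^\top\mathcal Iy'=\sum_i\operatorname{tr}(K_in_i[y]K_in_i[y'])$. The entries of $\mathcal I$ lie in $[0,C/D]$ and are nondecreasing in $t$, so $\Lambda_t=\lambda_{\max}(\mathcal I)$ is nondecreasing.

Each position is a function of earlier values. Hence the density of the history is the joint density of the revealed entries. By Woodbury's identity, $L_t(w)=d\mathbb P_w/d\mathbb Q$ on $\mathcal F_t$ satisfies

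$$\log L_t(w)=\sum_i\ell\big(K_i,n_i[w^2],B_iww^\top B_i^\top\big),\tag{4}$$

where $\ell(K,n,Z)=\frac12\operatorname{tr}(\Theta(K,n)Z)-\frac12\log\det(I+Kn)$ and $\Theta(K,n)=(I+Kn)^{-1}K$. These functions are smooth for $K\succeq-(1-2\kappa)I$ and $0\preceq n\preceq(1+\kappa)I$. If $K'=(I-K\Delta)^{-1}K$, then

$$I+K'(n+\Delta)=(I-K\Delta)^{-1}(I+Kn),\qquad\Theta(K',n+\Delta)=\Theta(K,n).\tag{5}$$

**A quadratic surrogate.** For $n=(n_i)$, put

$$f_n(w)=\sum_i\Big[\ell(K_i,n_i,B_iww^\top B_i^\top)-\tfrac12\operatorname{tr}K_i(n_i[w^2]-n_i)\Big].$$

Smoothness gives

$$|\log L_t(w)-f_n(w)|\le C\sum_i\big|n_i[w^2]-n_i\big|\,(1+\|B_iw\|^2).\tag{6}$$

For $n=\rho$ we have $f_\rho(w)-\frac12\|w\|^2=b_t-\frac12w^\top H_tw$, where

$$H_t=I+\operatorname{diag}\Big(\tfrac1D\sum_iS_{ij}e_j^\top K_ie_j\Big)_j-\sum_iB_i^\top\Theta(K_i,\rho_i)B_i,$$

$$b_t=\tfrac12\sum_i\big[\operatorname{tr}K_i\rho_i-\log\det(I+K_i\rho_i)\big].$$

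Write $\mu_t(E)=\int_{E\cap\mathcal W}L_t\,d\gamma$ for the unnormalized posterior.

**Lemma 3.1** (A Priori Bounds; proof in Appendix A.1).

1. *For events $E$ of the table, $\mathbb P(E)\le e^{CD}\mathbb Q(E)^c$. Also $\mathrm{KL}(\mathbb P_w\|\mathbb Q)\le CD$.*
2. *W.h.p. under $\mathbb P$ and under $\mathbb Q$, for all $s\le t$,*
$$\|X_t\|\le C\sqrt D,\qquad\|X_t-X_s\|_{\infty\to1}\le C\sqrt{D(t-s)}.\tag{7}$$
3. *For each $\beta>0$ there is $\sigma>0$ such that the following holds for all $t$ and $w\in\mathcal W$. With $\mathbb P_w$-probability at least $1-e^{-c\beta D}$, no $\sigma D$ coordinates of $B^{(t)}w$ have total squared norm $\beta D$ or more. The same holds for the coordinates of $w\sim\gamma$.*
4. *There is an event $\Omega$ with $\mathbb P(\Omega)\to1$ such that, for every $t$ and every $\mathcal F_t$-measurable set $E\subset\mathbb R^D$,*
$$\mathbb P(\Omega,\ w\in E)\le e^{o(D)}\,\mathbb E_{\mathbb Q}\,\mu_t(E).\tag{8}$$

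A *history* is an ordering of the positions together with a table. The next lemma permits union bounds over $e^{O(D)}$ parameter choices, so that parameters may be chosen after seeing the mask.

**Lemma 3.2** (Simulation). *Let $\mathbb P'$ be $\mathbb Q$ or a planted law. Suppose a set $\mathcal G$ of histories has $\mathbb P'$-probability at least $3/4$ under every mechanism. Then for each $A$ there is $C_A$ such that, under every mechanism and with $\mathbb Q$-probability at least $1-e^{-AD}$, some history in $\mathcal G$ has the realized ordering and a table $X'$ with $\|X'-X\|_F\le C_A\sqrt D$.*

*Proof.* We use the inequality of Talagrand (1996): the monotone coupling of a law $\nu$ on $\mathbb R$ with $\mathcal N(0,1)$ has mean squared distance at most $2\,\mathrm{KL}(\nu\|\mathcal N(0,1))$.

Fix a mechanism $\mathcal A$. Under $\mathbb Q$, its sequence of revealed values is standard Gaussian. Suppose the set $E$ of sequences violating the conclusion has $\mathbb Q(E)>e^{-AD}$. Coupling one coordinate at a time gives a map $\mathsf T$ from standard Gaussian sequences $g$ to $\mathbb Q(\cdot\mid E)$, with $\mathsf T(g)_t$ a function of $g_{\le t}$. The chain rule gives $\mathbb E\|\mathsf T(g)-g\|^2\le2AD$.

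Define a mechanism $\mathcal A'$ acting on $X'\sim\mathbb P'$. At step $t$, it reveals the position that $\mathcal A$ would choose after seeing $\mathsf T(g)_{<t}$. It maps the value $\xi_t$ to a standard Gaussian $g_t$ by the monotone coupling of its conditional law given the past. Then $g$ is standard Gaussian. The chain rule and Lemma 3.1(1) give $\mathbb E\|g-\xi\|^2\le CD$.

Thus, with positive probability, $\mathsf T(g)\in E$, $\|\mathsf T(g)-\xi\|\le C_A\sqrt D$, and the history of $\mathcal A'$ lies in $\mathcal G$. Its ordering is the one that $\mathcal A$ uses on $\mathsf T(g)$. This contradicts the definition of $E$. $\square$

### 3.3. Main Result: Phase Transition under Every Sequential Mechanism

**Theorem 3.3** (The Mask Determines the Threshold). *Consider model (1) with fixed $K$ and $N/D_a\to\alpha_a$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, uniformly over sequential MAR mechanisms,*

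$$\text{(a)}\quad\mathbb P\big(\Lambda(S)\le1-\varepsilon,\ R_\star^2\ge\varepsilon\big)\to0,$$

$$\text{(b)}\quad\mathbb P\big(\Lambda(S)\ge1+\varepsilon,\ R_\star^2\le c_\varepsilon\big)\to0.$$

Section 3.4 proves (a) through a statement about all admissible models. Section 3.5 deduces (b) by applying that statement to a comparison model fitted to the realized mask.

### 3.4. Analysis below the Threshold

**Proposition 3.4.** *For each $\varepsilon>0$ there is $\delta>0$ with the following property. In any admissible model, let $v_t$ be $\mathcal F_t$-measurable vectors of norm at most one. W.h.p. under $\mathbb P$, every $t$ with $\Lambda_t\le1-\varepsilon$ satisfies*

$$H_t\succeq\delta I,\qquad\log\det H_t=2b_t+o(D),\qquad v_t^\top w=o(\sqrt D).$$

Taking $v_\tau$ to be each block of the Bayes estimator gives Theorem 3.3(a). To prove the proposition, we assume a gap $\delta$ and derive a larger one. The constants $r_0,c_*,\lambda_0,\eta$ below do not depend on $\delta$, which is fixed last.

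**A Variational Inequality.**

**Lemma 3.5** (proof in Appendix A.2). *There is $r_0>0$ such that, for each fixed $M$, the following holds w.h.p. under $\mathbb P$. For all $t$, all symmetric $K_i'$ with $|K_i'-K_i|\le\kappa$, and all $M^{-1}I\preceq G\preceq MI$ whose diagonal $p$ satisfies $\|p-\mathbf 1\|_1\le r_0D$,*

$$\sum_i\ell(K_i',n_i[p],B_iGB_i^\top)\le\tfrac12\sum_j\log p_j-\tfrac12\log\det G+o(D).\tag{9}$$

Let $M\to\infty$ slowly. Call $t$ *regular* if (7) and (9) hold up to time $t$. Define

$$\mathcal V_n(G)=\mathbb E_{\mathcal N(0,G)}f_n-\mathrm{KL}(\mathcal N(0,G)\|\gamma),\qquad\mathcal C(p)=\tfrac12\sum_j(p_j-1-\log p_j),$$

and $\psi(A)=-\frac12\log\det(I-A)-\frac12\operatorname{tr}A$. Suppose $\max_i|n_i-\rho_i|\le r_0$, with $r_0$ small, and put $\Delta_i=n_i[p]-n_i$. Apply (9) with $K_i'=(I-K_i\Delta_i)^{-1}K_i$. By (5),

$$\mathcal V_n(G)\le\sum_i\psi(K_i\Delta_i)-\mathcal C(p)+o(D).\tag{10}$$

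The threshold enters here. Take $n=\rho$, $y=p-\mathbf 1$ and $r=\|y\|_1/D$. Split $y=y'+y''$, where $y'$ keeps the entries of size at most $\varepsilon/2$. Since $x-\log(1+x)\ge x^2/(2+2|x|)$,

$$\mathcal C(p)\ge\tfrac{1-\varepsilon/2}4\|y'\|^2+c\|y''\|_1,\qquad\mathcal C(p)\ge r^2D/8.$$

If $\Lambda_t\le1-\varepsilon$, then

$$\sum_i\psi(K_in_i[y])\le\tfrac14y^\top\mathcal Iy+Cr^3D\le\tfrac{1-\varepsilon}4\|y'\|^2+Cr\|y''\|_1+Cr^3D.$$

After shrinking $r_0$, this is at most $(1-\varepsilon/4)\mathcal C(p)$. Therefore

$$\mathcal V_\rho(G)\le-c\,\|p-\mathbf 1\|_1^2/D+o(D).\tag{11}$$

**Gaussian Domination.** Let $G_t=H_t^{-1}$, $\lambda_t=\lambda_{\min}(H_t)$ and $d_t(w)=\max_i|n_i[w^2]-\rho_i|$. Call $t$ *stable* if it is regular and

$$\Lambda_t\le1-\varepsilon,\qquad\lambda_t\ge\delta,\qquad\|\operatorname{diag}G_t-\mathbf 1\|_1\le r_0D/2.$$

**Lemma 3.6** (proof in Appendix A.3). *There is $r_1=r_1(\delta)>0$ such that, at stable times, for all $0\le x\le r_1$ and all $E\subset\mathbb R^D$,*

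$$\mu_t(E\cap\{x\le d_t\le r_1\})\le e^{-cx^2D+o(D)}\sup_{0\prec G\preceq(2/\lambda_t)I}\mathcal N(0,G)(E).$$

Call $t$ *good* if it is stable and the planted $w$ has $d_t(w)\le r_1$. Lemma 3.6 and (8) yield a **transfer rule**: given polynomially many events $E_t\in\mathcal F_t$ of exponentially small $\mathbb Q$-probability, w.h.p. under $\mathbb P$ none occurs with $t$ good. They also show that w.h.p. $d_t(w)=o(1)$ at all good times.

Put $F_t=b_t-\frac12\log\det H_t=\mathcal V_\rho(G_t)$. By (6), $\mu_t(d_t\le x)\le e^{F_t+CxD}$. So (8) excludes $F_t\le-2CxD$ at good times, for every fixed $x>0$. Combining this with (11), w.h.p. every good time satisfies

$$F_t=o(D),\qquad\|\operatorname{diag}G_t-\mathbf 1\|_1=o(D).\tag{12}$$

Call a stable time *calibrated* if (12) holds, with fixed rates. This is an $\mathcal F_t$-measurable property.

**Few Small Eigenvalues.** There is $c_*>0$ such that, at calibrated times, $H_t$ has only $o(D)$ eigenvalues below $c_*$. To see this, suppose their projector $\Pi$ has rank at least a fixed fraction of $D$. Put $q=r_0/2$ and $G'=G_t+qD\,\Pi/\operatorname{rank}\Pi$. Then

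$$\mathcal V_\rho(G')\ge F_t-\tfrac12\operatorname{tr}H_t(G'-G_t)\ge-c_*qD/2-o(D).$$

But (11) bounds this by $-cq^2D+o(D)$, a contradiction for small $c_*$.

**Delocalization.** The remaining danger is that the mechanism drives a few eigenvalues to zero. A small eigenvalue makes it cheap to shift the posterior.

**Lemma 3.7** (proof in Appendix A.4). *There are $C,q_0$, independent of $\delta$, such that the following holds at calibrated times. For fixed $0<q\le q_0$, any unit vector $\phi$, and any $E$ with $\mathcal N(\sqrt{qD}\,\phi,G_t)(E)\ge1/4$,*

$$\mu_t(E)\ge\exp\big(-\big[\tfrac q2\phi^\top H_t\phi+Cq^2+o(1)\big]D\big).$$

Fix $\omega>0$, and then $q,\lambda_0\ll\omega$. Take $\sigma$ from Lemma 3.1(3) with $\beta=q\omega$. For $s\le t$, let $E_s$ be the set of $w$ for which $w$ or $B^{(s)}w$ has $\sigma D$ coordinates of total squared norm at least $q\omega D$. Then $\mathbb E_{\mathbb Q}\mu_t(E_s)\le2e^{-cq\omega D}$. By Markov's inequality and the transfer rule, w.h.p. $\mu_t(E_s)\le e^{-cq\omega D/2}$ at good times.

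Now let $\phi$ be a unit vector with $\phi^\top H_t\phi\le\lambda_0$. Suppose $\phi$ or $B^{(s)}\phi$ has squared norm at least $\omega$ on some $\sigma D$ coordinates. By symmetry of the Gaussian, $\mathcal N(\sqrt{qD}\phi,G_t)(E_s)\ge1/2$. Lemma 3.7 then gives $c\omega\le\lambda_0+2Cq+o(1)$, which is false.

Hence each of $\phi$ and $B^{(s)}\phi$, for $s\le t$, is a vector of norm at most $\sqrt\omega$ plus a vector with entries at most $C/\sqrt{\sigma D}$.

**One Time Window.** We claim that, for small $\eta$ and $\lambda_0\le1$, w.h.p. all good times $s\le t\le s+\eta D^2$ satisfy

$$\lambda_t\ge\min(\lambda_0,\ \lambda_s/8).\tag{13}$$

Suppose $\lambda_t\le\lambda_0$, with unit eigenvector $\phi$, and use the decomposition just obtained. The changes in the diagonal term and in $\Theta(K_i,\rho_i)$ contribute at most $C(\omega+\eta/\sigma)$ to $|\phi^\top(H_t-H_s)\phi|$. The change in $B$ contributes at most $C\|\zeta\|$, where $\zeta=(B^{(t)}-B^{(s)})\phi$. Decomposing both $\zeta$ and $\phi$ and using (7),

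$$\|\zeta\|^2=\zeta^\top(B^{(t)}-B^{(s)})\phi\le C\sqrt\omega+C\sqrt\eta/\sigma.$$

Choose $\omega$, then $\lambda_0$ and $\sigma$, then $\eta$, so that $\phi^\top H_s\phi\le c_*/2$. Let $\Pi$ project onto the eigenvectors of $H_s$ with eigenvalue below $c_*$. Then $\|\Pi\phi\|^2\ge1/2$, so half of the dangerous direction was already visible at time $s$.

For a new constant $q\ll\min(\delta,r_1)$, put

$$E=\{w:\|\Pi w\|^2\ge qD/2,\ d_s(w)\le r_1\}.$$

Since $\operatorname{rank}\Pi=o(D)$, Lemma 3.6 and a chi-square tail bound give $\mu_s(E)\le e^{-\lambda_sqD/8+o(D)}$. The set $E$ is $\mathcal F_s$-measurable, so $\mathbb E_{\mathbb Q}[\mu_t(E)\mid\mathcal F_s]=\mu_s(E)$. Markov's inequality and the transfer rule give $\mu_t(E)\le e^{q^2D}\mu_s(E)$ w.h.p.

Under $\mathcal N(\sqrt{qD}\phi,G_t)$, the first condition defining $E$ has probability at least $1/2$. The second has probability $1-o(1)$, by (12) and Gaussian concentration. Lemma 3.7 now gives $\lambda_t/2+Cq\ge\lambda_s/8-o(1)$. This proves (13).

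**Closing the Bootstrap.** At most $m=\lceil2\Gamma/\eta\rceil$ windows cover all times. Set $\delta=\frac12\lambda_08^{-m}$. Time $0$ is good, with $H_0=I$.

Suppose all times up to $t$ are good. Then $\lambda_t\ge2\delta$ by (13), $d_t(w)=o(1)$, and (12) holds. W.h.p. all $|x_{ij}|$ and $|w_j|$ are at most $\log D$. One more entry then changes $d_t(w)$ by $o(1)$, and changes $H_t$ and $G_t$ by $o(1)$ in operator norm. So $t+1$ is good unless $\Lambda_{t+1}>1-\varepsilon$.

This proves the first two assertions of Proposition 3.4. For the third, apply Lemma 3.6 and (8) to $E=\{|v_t^\top w|\ge x\sqrt D\}$, and sum over $t$. $\square$

### 3.5. Analysis above the Threshold

We return to model (1). Shrinking $\varepsilon$ only enlarges the event in (b), so we take $\varepsilon$ small. On $\{\Lambda_\tau\ge1+\varepsilon\}$, let $t\le\tau$ be the first time with $\Lambda_t\ge1+\varepsilon$. One entry changes $\Lambda$ by $o(1)$, so $\Lambda_t\le1+2\varepsilon$.

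**Lemma 3.8** (Comparison Model; proof in Appendix A.5). *For each small $\varepsilon$ there is $\varepsilon'>0$ such that every mask with $1+\varepsilon\le\Lambda\le1+2\varepsilon$ admits $p\in[\frac12,1]^D$ with the following property. Put $\beta_i=n_i[\mathbf 1-p]$. The model with $e_j'=\sqrt{p_j}\,e_j$ and $K_i'=(I+K\beta_i)^{-1}K$ is admissible, has $\Lambda'\le1-\varepsilon'$, and satisfies*

$$\Psi:=\tfrac12\sum_j\big(p_j^{-1}-1+\log p_j\big)+\tfrac12\sum_i\big[\operatorname{tr}K_i'\beta_i-\log\det(I+K\beta_i)\big]\le-\varepsilon'D.$$

Write $\mathbb E_\tau$ for the posterior expectation at time $\tau$. Since $\bar w\bar w^\top\preceq D\,UU^\top$ and $\|\bar w\|^2=D$,

$$\|\mathbb E_\tau\bar w\bar w^\top\|_F\le R_\star D.\tag{14}$$

**Lemma 3.9** (Balance; proof in Appendix A.6). *For each $x>0$ there is $c_x>0$ such that, w.h.p., $R_\star^2\le c_x$ implies*

$$\sup_{\|h\|_\infty\le1}\mathbb E_\tau\Big|\sum_jh_j(\bar w_j^2-1)\Big|\le xD.$$

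**Transferring the Determinant.** Let $H_t',b_t'$ belong to the comparison model, and let $P=\operatorname{diag}(p)$. By (5) with $\Delta=-\beta_i$,

$$P^{-1/2}H_t'P^{-1/2}=H_t+\operatorname{diag}(h),\qquad h_j=p_j^{-1}-1+\tfrac1D\sum_iS_{ij}e_j^\top(K_i'-K)e_j,$$

$$b_t+\tfrac12\sum_jh_j-b_t'+\tfrac12\sum_j\log p_j=\Psi.$$

Fix $x\ll\varepsilon'$. Take a net of admissible pairs $(p,(K_i'))$ with mesh $x$ in each coordinate and size $e^{C_xD}$. For each net model, apply Lemma 3.2 to the set of histories satisfying (7) and the first two conclusions of Proposition 3.4 with margin $\varepsilon'/2$. Take $A$ large enough for a union bound over the net, and pass to $\mathbb P$ by Lemma 3.1(1).

Now select the net point nearest the comparison model. Form its Hessian on the nearby table $X'$, and conjugate by its $P^{-1/2}$. Replacing $X$ by $X'$ changes $B^{(t)}$, and hence the Hessian, by $O(1)$ in Frobenius norm. So w.h.p. there is $0\prec\hat H\preceq CI$ with

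$$\hat H=H_t+\operatorname{diag}(h)+E_1+E_2,\qquad\|h\|_\infty\le C,\quad\|E_1\|\le Cx,\quad\|E_2\|_F\le C_x,$$

$$b_t+\tfrac12\sum_jh_j-\tfrac12\log\det\hat H<-\varepsilon'D/2.\tag{15}$$

These conditions involve only $\mathcal F_t$. After enlarging constants, a search over rational $\hat H,h,E_2$ makes the choice $\mathcal F_t$-measurable.

**An Exponentially Unlikely Set.** Let $\mathcal B$ consist of those $w$ with $\|w-\bar w\|\le D^{1/3}$ for which

$$|\log L_t(\bar w)-f_\rho(\bar w)|,\qquad\Big|\sum_jh_j(\bar w_j^2-1)\Big|,\qquad|\bar w^\top E_2\bar w|$$

are all at most $xD$. Let $\mathcal B$ be empty if $t$ or $\hat H$ does not exist. On $\mathcal B$,

$$\log L_t(\bar w)-\tfrac12\|w\|^2\le b_t+\tfrac12\sum_jh_j-\tfrac12w^\top\hat Hw+CxD.$$

A Gaussian integral and (15) give

$$\mathbb P(w\in\mathcal B)=\mathbb E_{\mathbb Q}\int_{\mathcal B}L_t(\bar w)\,d\gamma(w)\le e^{-\varepsilon'D/4}.$$

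**Conclusion.** By Lemma 3.1(3) and (7), for each $\beta>0$ there is $\sigma>0$ such that w.h.p., at all times and for all weights $0\le\omega_i\le C$,

$$\sum_i\omega_i(1+\|B_i\bar w\|^2)\le C\beta D+C\sigma^{-1}\sum_i\omega_i.\tag{16}$$

Hence, w.h.p., (16) has posterior probability $1-o(1)$.

Suppose $R_\star^2\le c_\varepsilon$, with $c_\varepsilon$ small. Lemma 3.9 makes every $\mathbb E_\tau|n_i[\bar w^2]-\rho_i|$ as small as we wish, where $n_i$ and $\rho_i$ refer to time $t$. Together with (6) and (16), this controls the first quantity defining $\mathcal B$. Lemma 3.9 also controls the second. By (14), the third has posterior mean at most $C_x\sqrt{c_\varepsilon}\,D$.

So $\mathcal B$ has posterior mass at least $1/2$, and

$$\mathbb P(\Lambda_\tau\ge1+\varepsilon,\ R_\star^2\le c_\varepsilon)\le2\,\mathbb P(w\in\mathcal B)+o(1)\to0.$$

This completes the proof of Theorem 3.3. $\square$

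## 4. Results for PLS

Take $K=\left(\begin{smallmatrix}0&\theta\\\theta&\theta^2\end{smallmatrix}\right)$. Let $\rho_x,\rho_y$ be the limiting fractions of observed entries in the two views.

**Corollary 4.1.** *For each mask below, weak recovery is possible if the listed quantity exceeds one, and impossible if it is below one. If the last quantity is below one, recovery is impossible under every sequential MAR mechanism with retention rates $\rho_x,\rho_y$.*

| Mask | Quantity |
|---|---|
| Independent entry-wise MCAR | $\theta^4\alpha_y\rho_y^2(1+\alpha_x\rho_x^2)$ |
| Whole views, chosen per sample by any sequential rule, with a fraction $\pi$ of samples having both | $\theta^4\alpha_y(\rho_y+\alpha_x\pi^2)$ |
| Whole features, chosen by any sequential rule | $\theta^4\alpha_y\rho_y(1+\alpha_x\rho_x)$ |

*Proof.* In each case $\mathcal I$ is block-constant on the observed features, up to $o(1)$ in operator norm. Hence $\Lambda\to\lambda_{\max}\left(\begin{smallmatrix}0&g\\g&g'\end{smallmatrix}\right)$, which exceeds one exactly when $g^2+g'>1$. In the three cases, the pair $\big(g^2/(\theta^4\alpha_x\alpha_y),\ g'/(\theta^4\alpha_y)\big)$ equals $(\rho_x^2\rho_y^2,\rho_y^2)$, $(\pi^2,\rho_y)$ and $(\rho_x\rho_y,\rho_y)$.

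For a general mask with blocks $S_a$, the blocks of $\mathcal I$ are $K_{ab}^2S_a^\top S_b/(D_aD_b)$. Since $\|S_a\|^2\le\|S_a\|_F^2=(\rho_a+o(1))ND_a$, the third case maximizes $\Lambda$. $\square$

**Retention rates do not fix the boundary.** At $\alpha_x=\alpha_y=4$ and $\rho_x=\rho_y=1/2$, the critical $\theta$ is $2^{-1/4}\approx0.84$ under entry-wise MCAR masking. It is $6^{-1/4}\approx0.64$ when whole features are dropped.

**Selecting samples does not move it.** Suppose one view is complete and a fraction $\pi$ of samples receives the other. Extreme-value sampling, leverage sampling and posterior-driven selection all have the threshold of random selection. They may still differ in accuracy above it.

## 5. Conclusion

In the Gaussian multi-view model, ignorability extends from the likelihood to the phase transition. Under any sequential MAR mechanism, the co-observation counts and the couplings decide whether weak recovery is possible.

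The theorem does not cover the critical case $\Lambda=1$, non-sequential MAR mechanisms (Gill et al., 1997), or masks that depend on unobserved values. The last class includes the signal- and magnitude-dependent masks simulated by Gjølbye et al. The exact overlap above threshold, and a polynomial-time estimator valid for every mechanism, are also left open.

## Impact Statement

The criterion can be evaluated from a mask and assumed effect sizes, which may help in planning studies. It should not be used when missingness depends on unobserved values.

# A. Technical Details

We repeatedly use the following form of Gaussian concentration. Let $w\sim\mathcal N(m,G)$ with $\|m\|^2\le D$ and $\|G\|=O(1)$. Any quadratic form in $w$ of bounded operator norm is within $D^{3/4}$ of its mean, except with probability $e^{-\Omega(\sqrt D)}$. In particular, $n_i[w^2]=n_i[m^2+\operatorname{diag}G]+o(1)$ for all $i$ simultaneously.

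### A.1. A Priori Bounds (Lemma 3.1)

(1) Each row covariance has at most $k$ non-unit eigenvalues, all in $[\kappa,C]$. Hence $\mathrm{KL}(\mathbb P_w\|\mathbb Q)\le CN$, and $\mathbb E_{\mathbb Q}(d\mathbb P_w/d\mathbb Q)^{1+c}\le e^{CN}$ for small $c$. Apply Hölder's inequality and average over $w$.

(2) Under $\mathbb Q$, each revealed value is a fresh standard Gaussian. For a fixed array $v$, the exponential martingale shows that $\langle v,X_t-X_s\rangle$ is sub-Gaussian with variance proxy $\min(\|v\|_F^2,\ (t-s)\max_{ij}v_{ij}^2)$. Take union bounds over times, over nets of the two unit spheres, and over pairs of sign vectors. This gives (7) with failure probability $e^{-AD}$, where $A$ grows with the constant in (7). Part (1) transfers the bound to $\mathbb P$.

(3) Fix a set $\mathcal R$ of at most $\sigma D$ rows and a unit vector $(a_i)_{i\in\mathcal R}$ with $a_i\in\mathbb R^k$. Then $\sum_ia_i^\top B_iw=\langle v,X_t\rangle$, where $v$ is supported on $\mathcal R$ and $\|v\|_F^2\le2$. If these rows are replaced by pure noise, the sum exceeds $x$ with probability at most $e^{-x^2/4}$. Hölder's inequality on these rows alone gives the bound $e^{C\sigma D-cx^2}$ under $\mathbb P_w$. A net of unit vectors and the choice of $\mathcal R$ cost a factor $e^{C\sigma\log(1/\sigma)D}$. Take $\sigma$ small. The same union bound handles $w\sim\gamma$.

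(4) Let $\Omega$ be the event that (7) holds, $w\in\mathcal W$, and $|\bar w_j-w_j|\le D^{-1/4}|w_j|$ for all $j$. The joint density relative to $\gamma\otimes\mathbb Q$ at time $t$ is $L_t(\bar w)$. When these conditions hold up to time $t$, (4) gives $|\log L_t(\bar w)-\log L_t(w)|\le CD^{3/4}$. $\square$

### A.2. The Variational Inequality (Lemma 3.5)

First fix $(K_i')$ and $p^0\in[M^{-1},M]^D$. Let $L_t'$ be (4) with couplings $K_i'$, and let $\gamma^0=\mathcal N(0,\operatorname{diag}p^0)$. Then $\int_{\mathcal W}L_t'\,d\gamma^0$ is a nonnegative $\mathbb Q$-martingale with mean at most one. W.h.p. it never exceeds $D$.

Assume (7), take $r_0$ small, and draw $w\sim\mathcal N(0,G)$. With probability $1-o(1)$:

- $w\in\mathcal W$;
- $\log L_t'(w)$ is within $o(D)$ of the left side of (9);
- the log density of $\mathcal N(0,G)$ relative to $\gamma^0$ is within $o(D)$ of its mean.

Restrict the integral to these $w$. It follows that, w.h.p. under $\mathbb Q$ and for all $t$ and $G$, the left side of (9) is at most $\mathrm{KL}(\mathcal N(0,G)\|\gamma^0)+o(D)$.

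This holds under every mechanism, so Lemma 3.2 applies to this property together with (7). Changing the table by $O(\sqrt D)$ in Frobenius norm, with the ordering fixed, changes the left side of (9) by $O(\sqrt D)$. Thus the inequality fails with $\mathbb Q$-probability at most $e^{-AD}$, for any fixed $A$.

Take a union bound over a net of pairs $(p^0,(K_i'))$ of arbitrarily small fixed mesh, and apply Lemma 3.1(1). Finally choose $p^0$ nearest to $p$. At $p^0=p$, the divergence equals $\frac12\sum_j\log p_j-\frac12\log\det G$. $\square$

### A.3. Gaussian Domination (Lemma 3.6)

**Cells.** We use Maurey's sampling argument. The matrix $n_i[w^2]$ is $\|w\|^2/D$ times the mean of $S_{ij}e_je_j^\top$, with $j$ drawn proportionally to $w_j^2$. By Hoeffding's inequality, some list of $\lceil\sqrt D\rceil$ indices approximates all these means to within $o(1)$. Discretize $\|w\|^2/D$ as well. This splits $\mathcal W$ into $e^{o(D)}$ cells, on each of which every $n_i[w^2]$ varies by $o(1)$.

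Fix a cell containing a point $w_0$ with $x\le d_t(w_0)\le r_1$, and set $n_i=n_i[w_0^2]$.

**Multipliers.** For symmetric $Y_i$ with $\sum_i|Y_i|\le\varrho D$, define

$$\Phi(Y)=\log\int\exp\Big(f_n(w)-\sum_i\operatorname{tr}Y_i(n_i[w^2]-n_i)\Big)d\gamma.$$

The normalized integrand is $\mathcal N(0,G_Y)$, with $\|G_Y^{-1}-H_t\|\le C(r_1+\varrho)$. Take $\varrho$ small in terms of $\delta$, and $r_1\ll\varrho^2$. Then $G_Y\preceq(2/\lambda_t)I$, and its diagonal $p$ has $r:=\|p-\mathbf 1\|_1/D\le r_0$. On the cell, (6) gives $\mu_t\le e^{\Phi(Y)+o(D)}\mathcal N(0,G_Y)$.

Let $Y$ minimize $\Phi$ over this ball. The gradient is $(-\Delta_i)$, where $\Delta_i=n_i[p]-n_i$. With $\Delta=\max_i|\Delta_i|$, first-order optimality gives $\sum_i\operatorname{tr}Y_i\Delta_i=\varrho D\Delta$. Hence

$$\Phi(Y)=\mathcal V_n(G_Y)-\varrho D\Delta,\qquad x\le\Delta+Cr,\qquad\Delta\le r_1+Cr.$$

**Two cases.** Let $c'$ be a small constant. If $\Delta\le c'\varrho$, then $\sum_i\psi(K_i\Delta_i)\le\varrho D\Delta/2$. So (10) gives $\Phi(Y)\le-c(r^2+\Delta^2)D+o(D)$.

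Otherwise $r\ge c\varrho$. Since $|\mathcal V_n(G_Y)-\mathcal V_\rho(G_Y)|\le Cr_1D$, (11) gives $\Phi(Y)\le-(c\varrho^2-Cr_1)D+o(D)$.

In both cases $\Phi(Y)\le-cx^2D+o(D)$. Sum over the cells. $\square$

### A.4. Shifting the Posterior (Lemma 3.7)

Put $Z_i=B_iG_tB_i^\top$, $\bar Z_i=\rho_i+\rho_iK_i\rho_i$ and $\Theta_i=\Theta(K_i,\rho_i)$. By (9) and (12), all permitted $K_i'$ satisfy

$$\sum_i\ell(K_i',\rho_i,Z_i)\le\sum_i\ell(K_i,\rho_i,Z_i)+o(D).$$

Use $\Theta$ as a local coordinate for $K$. Then $\ell=\frac12\operatorname{tr}\Theta Z_i+\frac12\log\det(I-\Theta\rho_i)$, whose gradient at $\Theta_i$ is $\frac12(Z_i-\bar Z_i)$. Moving each $\Theta_i$ a small distance $x$ along its gradient gives $x\sum_i|Z_i-\bar Z_i|\le Cx^2D+o(D)$. As $x$ is arbitrary, $\sum_i|Z_i-\bar Z_i|=o(D)$.

Let $m=\sqrt{qD}\,\phi$ and $\beta_i=n_i[m^2]$, so that $|\beta_i|\le Cq$. Under $\mathcal N(m,G_t)$, with probability $1-o(1)$, we have $w\in\mathcal W$ and

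$$\log L_t(w)-f_\rho(w)=\sum_i\Big[\ell(K_i,\rho_i+\beta_i,Z_i')-\ell(K_i,\rho_i,Z_i')+\tfrac12\operatorname{tr}K_i\beta_i\Big]+o(D),$$

where $Z_i'=\bar Z_i+B_imm^\top B_i^\top$. The second part of $Z_i'$ contributes $O(q\|B^{(t)}m\|^2)=O(q^2D)$. For the rest, the term linear in $\beta_i$ is

$$\tfrac12\operatorname{tr}\beta_i(K_i-\Theta_i-\Theta_i\bar Z_i\Theta_i)=0,$$

because $K_i-\Theta_i=\Theta_i\rho_iK_i=\Theta_i\bar Z_i\Theta_i$. So the sum is $O(q^2D)$.

Finally, $e^{f_\rho}\gamma=e^{F_t}\mathcal N(0,G_t)$. The log density of $\mathcal N(0,G_t)$ relative to $\mathcal N(m,G_t)$ concentrates at $-\frac12m^\top H_tm$. Integrate over the typical part of $E$. $\square$

### A.5. The Comparison Model (Lemma 3.8)

**A fixed point.** Take constants $\varepsilon\ll r\ll1$. In this subsection, $c$ and $C$ do not depend on $\varepsilon$ or $r$. For $y\in[0,r]^D$, put $p=\mathbf 1-y$ and $P=\operatorname{diag}(p)$, and define $\beta_i,K_i'$ as in the lemma. The resulting model is admissible. Its information matrix is $P\mathcal JP$, where

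$$\mathcal J_{jl}=D^{-2}\sum_iS_{ij}S_{il}(e_j^\top K_i'e_l)^2.$$

Let $\mathsf F(y)=P^2\mathcal Jy+\varepsilon^3\mathbf 1$ and $\vartheta=\min(1,r/\|\mathsf F(y)\|_\infty)$. Brouwer's theorem gives $y=\vartheta\,\mathsf F(y)$. Put $m=\|y\|_\infty$.

If $\vartheta=1$, the Collatz–Wielandt bound gives $\Lambda'\le1-\varepsilon^3$. Since $\Lambda'\ge\Lambda-Cm$, this forces $m\ge c\varepsilon$. If $\vartheta<1$, then $m=r\ge\varepsilon$. In both cases $\varepsilon^3=O(m^3)$. Since $\mathcal J_{jl}\le C/D$, the mean of $y$ is at least $cm$.

**A cubic identity.** Let $\mathcal T=\sum_jy_j^3+\sum_i\operatorname{tr}(K\beta_i)^3$. Pair the fixed-point equation with $P^{-2}y$, use $y^\top\mathcal Jy=\sum_i\operatorname{tr}(K_i'\beta_i)^2$, and expand to third order:

$$(\vartheta^{-1}-1)\|P^{-1}y\|^2+2\mathcal T=y^\top\mathcal Iy-\|y\|^2+O(m^4D).\tag{17}$$

The right side is at most $2\varepsilon m^2D+O(m^4D)$, and $|\mathcal T|\le Cm^3D$. Hence $\vartheta^{-1}-1=O(m)$, and so $\|\mathcal Iy-y\|_\infty=O(m^2)$.

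**Positivity.** Let $V$ have rows $S_{ij}e_j^\top/\sqrt D$, and let $Y=\operatorname{diag}(y)$. Then $V^\top V\preceq I$ and

$$\beta_iK\beta_i=V^\top Y(VKV^\top)YV\succeq-(1-\kappa)\,n_i[y^2].$$

Take the trace against $K\beta_iK\succeq0$ and sum over $i$:

$$\sum_i\operatorname{tr}(K\beta_i)^3\ge-(1-\kappa)(y^2)^\top\mathcal Iy=-(1-\kappa)\sum_jy_j^3+O(m^4D).$$

So $\mathcal T\ge cm^3D$ for small $r$. Now (17) gives $m\le C\varepsilon<r$, and therefore $\vartheta=1$. Expanding $\Psi$ and using (17) again,

$$2\Psi=\tfrac12(\|y\|^2-y^\top\mathcal Iy)+\tfrac23\mathcal T+O(m^4D)=-\tfrac13\mathcal T+O(m^4D)\le-c\varepsilon^3D.$$

Take $\varepsilon'$ to be a small multiple of $\varepsilon^3$. $\square$

### A.6. Balance from Two Posterior Samples (Lemma 3.9)

Fix a large $x_0$ and a small $x_1$. For $g\sim\mathcal N(0,1)$, put $\chi(z)=\min(z^2,x_0)-\mathbb E\min(g^2,x_0)$. Let $\nu$ be the prior of $\bar w$. By concentration on the spheres, the set

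$$\mathcal E=\{(v,v'):|\chi(v)^\top\chi(v')|\ge x_1D\}$$

has $\nu^{\otimes2}$-measure at most $e^{-3c_1D}$, for some $c_1=c_1(x_0,x_1)>0$.

If $\|U_v^\top U_{v'}\|\le\kappa$, then $I+U_vKU_v^\top+U_{v'}KU_{v'}^\top$ is a covariance matrix. Its likelihood ratio $L_\tau(v,v')$ is given by (4) with coupling $K\oplus K$ and off-diagonal Gram blocks $n_i[vv']$. By smoothness,

$$\Big|\log\frac{L_\tau(v)L_\tau(v')}{L_\tau(v,v')}\Big|\le C\sum_i|n_i[vv']|\,(1+\|B_iv\|^2+\|B_iv'\|^2).\tag{18}$$

Call a pair *separated* if $\|U_v^\top U_{v'}\|\le\kappa$ and the left side of (18) is at most $c_1D$.

Let $\bar L=\int L_\tau\,d\nu$. Let $W$ be the integral of $L_\tau(v,v')$ against $\nu^{\otimes2}$ over pairs in $\mathcal E$ with $\|U_v^\top U_{v'}\|\le\kappa$. Under $\mathbb P$, we have $\mathbb E[1/\bar L]=1$ and $\mathbb E[W/\bar L]\le e^{-3c_1D}$. So w.h.p. the separated pairs in $\mathcal E$ have posterior mass at most $e^{c_1D}W/\bar L^2=o(1)$.

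Now let $v,v'$ be independent posterior samples. By (14), $\mathbb E_\tau|n_i[vv']|^2\le CR_\star^2$, and the same bound holds for $U_v^\top U_{v'}$. If $R_\star^2\le c_x$ with $c_x$ small, (16) and (18) show that non-separated pairs have posterior mass at most $x_1^2/x_0^4$. Therefore

$$\|\mathbb E_\tau\chi(v)\chi(v)^\top\|_F^2=\mathbb E_\tau\big(\chi(v)^\top\chi(v')\big)^2\le3x_1^2D^2.$$

This gives $\mathbb E_\tau|h^\top\chi(v)|\le\sqrt{2x_1}\,D$ for every $h$ with $\|h\|_\infty\le1$.

To remove the truncation, put $\epsilon_0=\mathbb E(g^2-x_0)_+$. Then $v_j^2-1=\chi(v_j)+(v_j^2-x_0)_+-\epsilon_0$. Since $\|v\|^2=D$, we have $\sum_j(v_j^2-x_0)_+=\epsilon_0D-\mathbf 1^\top\chi(v)$. Hence

$$\mathbb E_\tau\Big|\sum_jh_j(v_j^2-1)\Big|\le2\big(\sqrt{2x_1}+\epsilon_0\big)D,$$

which is at most $xD$ for suitable $x_0$ and $x_1$. $\square$
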